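\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}

\title{Separating selection from influence with one snapshot of a two-group preferential attachment network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linked users of a social network tend to belong to the same group. The cause may be ``selection'', where people look for partners like themselves, or ``influence'', where newcomers join the group they see around them. We study both in a preferential attachment network with two observed groups. The groups at the ends of each new edge are drawn by an unknown smooth rule that depends on the current shares of total degree. This class contains the two-group KPA model of Tian, Zhang and Jiang. Rules that agree at their unique stable equilibrium give asymptotically the same frequency to every labelled neighborhood, however much they differ in influence.

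We prove that influence can nevertheless be estimated from one snapshot, without arrival times and without a parametric form for selection. Suppose that the equilibrium has relaxation exponent $\kappa\neq1/2$ and that explicit positivity conditions hold, as they do in the KPA model with or without influence. After $T$ steps the error is $O_P(T^{\kappa-1/2})$ if $\kappa<1/2$, and $O_P((\log T)^{-1/2})$ if $\kappa>1/2$. In the local minimax sense, neither order can be improved by observing the entire history.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Preferential attachment explains how a few users of a growing network collect a large number of links \cite{BA}. Homophily explains why links stay inside groups. Tian, Zhang and Jiang \cite{TZJ} combine the two in the KPA model. They estimate its homophily parameter $\theta$ from the history of the network and from a snapshot, and they propose to use the estimate to decide whether recommendations across groups are worthwhile.

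This use of $\theta$ presupposes that similarity comes before the link. Consider a new user who follows a chess streamer and lists chess as an interest. She may have looked for the streamer because she plays chess, which is ``selection''. She may also have taken up chess because the streamer was shown to her, which is ``influence''. In the first case a recommendation outside her interests is wasted. In the second case the recommendation creates the interest. Separating the two is a central problem in the study of social networks. Shalizi and Thomas \cite{ST} show that they are generically confounded when traits are latent. Established methods follow the network or the behavior over time \cite{SSP,MS}, whereas the three datasets in \cite{TZJ} have no timestamps.

For growing networks the two explanations have usually been modelled separately. In \cite{Jordan,Avin,Karimi,HS,TZJ} a newcomer's group is independent of the network. In \cite{AMR} it is determined by the newcomer's neighbors, and Hajek and Sankagiri \cite{HS} suggest combining the two kinds of model. The closest work is that of Antunes, Banerjee, Bhamidi and Pipiras \cite{ABBP}. They show that a selection model has the same local limit as an auxiliary model in which a newcomer's group depends on the network. They use this to compute limits, but statistically it is a confounding result. To our knowledge, it has not been shown that a snapshot can tell such models apart.

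In this paper we show that it can, for two groups and under the assumptions of Section 2. The selection rule is an unknown smooth function. Influence is the response of a newcomer's group to the groups' shares of total degree. Neighborhood frequencies do not identify this response (Theorem \ref{th:local}). Our main result is that one snapshot still estimates it, at a rate which the complete history cannot improve (Theorems \ref{th:lower} and \ref{th:main}). The rate is polynomial if the shares relax slowly and logarithmic if they relax quickly. The boundary case is excluded.

The idea is that chance imbalances between the groups act as a natural experiment. If they fade slowly, they leave a trend among nodes of small degree. If they fade quickly, each past scale of time leaves a bounded amount of information among the hubs born at that scale. The same two rates appear in Bercu and Laulin \cite{BL}, who estimate the memory of the elephant random walk from its whole path. Combining statistics across time scales is also used in \cite{BRRS} for correlated random trees. Here the path of the shares is unobserved and the rule that drives it is nonparametric.

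Section 2 defines the model, and Section 3 gives its asymptotic behavior. Section 4 contains the lower bound and the estimator. Section 5 gives a test for influence. All proofs are in Section 6.

\section{Model}

Each node $v$ has an observed group $g_v\in\{1,2\}$. The initial graph $G_0$ is fixed, contains both groups and has no isolated node. One edge is added per step, so $G_t$ has $n_t=n_0+t$ edges. Let $d_v=d_v(t)$ be the degree of $v$, and let $D^k_t$ be the total degree of group $k$. The degree shares are $P^k_t=D^k_t/(2n_t)$. We write $P=P^1$ and $P^2=1-P$.

A \emph{mechanism} $\pi$ consists of eight nonnegative functions $\alpha_{jk},\beta_{jk}$ on $[0,1]$, $j,k\in\{1,2\}$, whose sum is one. The graph $G_{t+1}$ is obtained from $G_t$ by one of the following operations.
\begin{itemize}
\item Vertex-step: with probability $\alpha_{jk}(P_t)$, a new node of group $j$ is joined to an old node of group $k$.
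\item Edge-step: with probability $\beta_{jk}(P_t)$, an old node of group $j$ is joined to an old node of group $k$.
\end{itemize}
Old nodes are drawn independently from their groups, with probability proportional to degree. Loops and multiple edges are allowed. Put
\[
a_k=\sum_j\alpha_{kj},\qquad b_k=\sum_j(\alpha_{jk}+\beta_{jk}+\beta_{kj}),\qquad c_k(P)=\frac{b_k(P)}{2P^k},\qquad F(P)=\frac{a_1(P)+b_1(P)}2-P.
\]
Thus $a_k$ and $b_k$ are the expected numbers of new and old ends that one step places in group $k$.

\begin{assumption}\label{a1}
The functions $\alpha_{jk},\beta_{jk}$ are infinitely differentiable, and $a_1+a_2$ is a constant $q\in(0,1]$.
\end{assumption}

\begin{assumption}\label{a2}
$F$ has exactly one zero $p$ in $[0,1]$. Moreover $0<p<1$, $\kappa:=-F'(p)>0$, and $\alpha_{jk}(p)>0$ for all $j,k$.
\end{assumption}

Write $p_1=p$, $p_2=1-p$ and $\delta=\kappa-1/2$. From now on, a function of $P$ written without an argument is evaluated at $p$, unless we say otherwise. Since $a_k+b_k=2p_k$, we have $0<c_k<1$. Our target is the \emph{influence coefficient}
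\[
r=a_1'(p)/q .
\]
It is the derivative, with respect to the degree share of group 1, of the probability that a newcomer belongs to group 1. If newcomers' groups are independent of the network, then $r=0$ for every selection rule.

The estimator needs two sign conditions. Let $\bar k=3-k$, and let $\gamma=\alpha_{12}+\alpha_{21}+\beta_{12}+\beta_{21}$ be the equilibrium frequency of edges between the groups. Define
\[
B_k=a_k\,\frac{d}{dP^k}\Big(\frac{b_k}{a_k}\Big)\Big|_{P=p},\qquad \sigma^2=4p_1p_2-\gamma,\qquad \rho_k=\frac{2p_k\alpha_{k\bar k}}{a_k}-\gamma,\qquad A_k=\frac{\sigma^2B_k^2}4+\delta\rho_kB_k .
\]
Here $\sigma^2>0$ is the equilibrium variance of the number of ends that one step places in a given group.

\begin{assumption}\label{a3}
$B_1>0$ and $B_2>0$.
\end{assumption}

\begin{assumption}\label{a4}
If $\kappa>1/2$, then $A_k>0$ for at least one $k$.
\end{assumption}

Assumption \ref{a3} says that a larger share brings a group more links per new member. When $r=0$ it reduces to $b_1'(p)>0$. Given Assumption \ref{a3}, Assumption \ref{a4} holds whenever some $\rho_k\ge0$. This means that, in one of the groups, first links leave the group at least as often as links in general.

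\begin{example}[KPA model with influence]\label{ex1}
Let $0<p<1$, $\theta>0$ and $s,r\ge0$, with $\theta+s+r=1$. As functions of $P$, set
\[
\alpha_{jk}=q\big[\theta p_jP^k+\mathbf 1_{\{j=k\}}(sp_j+rP^j)\big],\qquad
\beta_{jk}=(1-q)\big[\theta P^jP^k+\mathbf 1_{\{j=k\}}(1-\theta)P^j\big].
\]
With probability $s$, a newcomer looks for a partner in her own group. With probability $r$, she attaches preferentially in the whole network and copies her partner's group. The case $r=0$ is the KPA mechanism \cite[Lemmas 1--2]{TZJ}. The values at $P=p$ depend on $s$ and $r$ only through their sum, while $\kappa=q(1+s-r)/2$.
\end{example}

\begin{example}[Affinity trees]\label{ex2}
Let $q=1$. Take a positive $2\times2$ matrix $K$ and a positive probability vector $\varpi$. The selection mechanism
\[
\alpha_{jk}(P)=\frac{\varpi_jK_{jk}P^k}{\sum_lK_{jl}P^l}
\]
is the two-group tree case of the models in \cite{Jordan,Avin,Karimi,HS}. Its companion in \cite{ABBP} takes $\alpha_{jk}(P)$ proportional to $\varpi_jK_{jk}P^k/\sum_lK_{jl}p_l$, normalized over $(j,k)$. The two mechanisms agree at $p$. The first has $r=0$, and in the second $r$ has the sign of $\det K$.
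\end{example}

\begin{lemma}\label{le:ex}
All mechanisms in Examples \ref{ex1} and \ref{ex2} satisfy Assumptions \ref{a1}--\ref{a4}. When $q=1$, Assumption \ref{a4} follows from Assumptions \ref{a1}--\ref{a3}.
\end{lemma}

\section{Asymptotic results}

Let $x_t=P_t-p$. The first theorem is the familiar dichotomy for urn processes (see \cite{Pemantle}), in the form we need.

\begin{theorem}\label{th:share}
Under Assumptions \ref{a1}--\ref{a2}, $x_t=O(t^{-\min(\kappa,1/2)+\eta})$ almost surely for every $\eta>0$. If $\kappa<1/2$, then $t^\kappa x_t$ converges almost surely to a nonzero limit. If $\kappa>1/2$, then $x_T=O_P(T^{-1/2})$ and $\sum_{t\le T}x_t^2=O_P(\log T)$.
\end{theorem}

For the KPA model the boundary $\kappa=1/2$ is $q(2-\theta)=1$, as in \cite[Theorem 2]{TZJ}.

The \emph{neighborhood of radius $R$} of a node is the rooted multigraph induced by the nodes within distance $R$. Each node is marked with its group and with its degree in the whole graph. For a given radius and a finite marked rooted multigraph $\mathcal B$, let $N_{\mathcal B}(G)$ count the nodes of $G$ whose neighborhood is isomorphic to $\mathcal B$.

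\begin{theorem}\label{th:local}
Suppose that two mechanisms satisfy Assumptions \ref{a1}--\ref{a2} with the same $p$, and take the same values at $p$. Their networks $G_T$ and $G'_T$ can be coupled so that, for every radius and every $\mathcal B$,
\[
E|N_{\mathcal B}(G_T)-N_{\mathcal B}(G'_T)|=o(T).
\]
\end{theorem}

For Example \ref{ex2}, equality of the local limits is due to \cite{ABBP}. In Example \ref{ex1}, a network with no influence looks locally like one in which no newcomer ever selects.

\section{Parameter estimation}

For $\kappa\ne1/2$ define
\[
\varepsilon_T=\begin{cases}T^{\kappa-1/2},&\text{if }\kappa<1/2,\\ (\log T)^{-1/2},&\text{if }\kappa>1/2.\end{cases}
\]

\subsection{With historical information}

\begin{theorem}\label{th:lower}
Let $\pi$ satisfy Assumptions \ref{a1}--\ref{a4}, with $\kappa\neq1/2$. For small $|h|$ there are mechanisms $\pi^h$, with $\pi^0=\pi$, that satisfy the same assumptions, agree with $\pi$ at $p$, and have influence coefficient $r+h$. They can be chosen so that, for some $u>0$, every estimator $\check r_T$ based on $\{G_t\}_{t=0}^T$ satisfies
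\[
\liminf_{T\to\infty}\ \max_{h\in\{0,u\varepsilon_T\}}\ {\Pr}_{\pi^h}\big(|\check r_T-r-h|\ge u\varepsilon_T/2\big)\ge\frac14 .
\]
\end{theorem}

So influence is harder to estimate than the parameter $\theta$, for which \cite{TZJ} obtains the rate $T^{-1/2}$.

\subsection{Snapshot}

We now observe only the isomorphism class of $G_T$ with its group labels.

\begin{theorem}\label{th:main}
The estimator $\hat r$ defined below uses only the snapshot. For every mechanism satisfying Assumptions \ref{a1}--\ref{a4} with $\kappa\ne1/2$,
\[
\hat r-r=O_P(\varepsilon_T).
\]
\end{theorem}

In Example \ref{ex1} we have $\kappa<q$. The rate there is therefore polynomial whenever the limiting average degree $2/q$ is at least four.

For complex $z$ and integers $d\ge1$, let
\[
f_z(d)=\prod_{i=1}^{d-1}\Big(1+\frac zi\Big).
\]
For real $z$ these functions give the classical degree martingales of preferential attachment \cite{Mori}. Write $n=n_T$ and $D^k=D^k_T$, and let $\hat q$ be the number of nodes divided by $n$. For integers $j\ge1$ put
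\[
M^k_j=\sum_{g_v=k}f_{-j}(d_v),\qquad H^k_j=\sum_{(w,v)}f_{-j-1}(d_v),\qquad \tilde c^k_j=\frac{D^k-M^k_j}{D^k+jM^k_j}.
\]
The second sum runs over pairs in which $w$ is a leaf of group 1 and its neighbor $v$ is in group $k$. Note that $f_{-j}(d)=0$ for $d>j$.

If $\sqrt n\,|\tilde c^1_1-\tilde c^1_2|>\log n$, we use Procedure 1. Otherwise we use Procedure 2. If a formula is undefined, we set $\hat r=0$.

\medskip\noindent\textbf{Procedure 1 (small degrees).}
We fit a finite expansion of the trend. Take an integer $J$, a trial exponent $\kappa^\circ\in(0,1/J)$ and trial vectors $\vartheta=(\vartheta_0,\dots,\vartheta_J)$ in $\mathbb R^4$. For this definition only, regard the rates as the following polynomials in a variable $\xi$:
\[
(\alpha_{11},\alpha_{12},b_1,b_2)=\sum_{i=0}^J\vartheta_i\xi^i,\qquad a_1=\alpha_{11}+\alpha_{12},\qquad a_2=2-a_1-b_1-b_2 .
\]
Solve, in power series modulo $\xi^{J+1}$,
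\begin{equation}\label{sys}
\begin{aligned}
P^k-\kappa^\circ\xi\,(P^k)'&=(a_k+b_k)/2,\qquad c_k=b_k/(2P^k),\\
(1+jc_k)\mu^k_j-\kappa^\circ\xi\,(\mu^k_j)'&=a_k,\\
(1+c_1+(j+1)c_k)\nu^k_j-\kappa^\circ\xi\,(\nu^k_j)'&=-j\alpha_{1k}\mu^k_j/(2P^k).
\end{aligned}
\end{equation}
When the constant terms of the rates are positive, the coefficients are determined recursively and smoothly, because $J\kappa^\circ<1$. Let $\Psi(\kappa^\circ,\vartheta)$ list the values at $\xi=1$ of the degree-$J$ polynomials $P^1,\mu^k_j,\nu^k_j$, for $k=1,2$ and $1\le j\le J+3$. Let $X$ list $P_T,M^k_j/n,H^k_j/n$ in the same order.

Pilot values are
\[
\tilde\kappa=1+\tilde c^1_1-2\tilde c^1_1\Big(\frac{\tilde c^1_1-\tilde c^1_2}{\tilde c^1_2-\tilde c^1_3}-1\Big)^{-1},\qquad
\tilde\alpha_{1k}=-(1+\tilde c^1_1+2\tilde c^k_1)\frac{D^kH^k_1}{nM^k_1},\qquad \tilde b_k=\frac{\tilde c^k_1D^k}n .
\]
Set $J=\lceil1/(2\tilde\kappa)\rceil$ and $\tilde\vartheta_0=(\tilde\alpha_{11},\tilde\alpha_{12},\tilde b_1,\tilde b_2)$. Let $(\hat\kappa,\hat\vartheta)$ minimize $|X-\Psi|$ over the closed ball of radius $1/\log n$ around $(\tilde\kappa,\tilde\vartheta_0,0,\dots,0)$. If $\hat a$ and $\hat b$ are the fitted coefficients of $\xi$ in $a_1$ and $b_1$, set
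\[
\hat r=\frac{2(1-\hat\kappa)\,\hat a}{\hat q\,(\hat a+\hat b)}.
\]

\medskip\noindent\textbf{Procedure 2 (large degrees).}
For group $k$ and $\omega\in[1,2]$, take $c=\tilde c^k_1$ and
\begin{equation}\label{zm}
z=\frac{1/2+\mathrm i\omega}c,\qquad m=\frac{1-c}{1-cz}.
\end{equation}
With sums over the nodes of group $k$, define
\begin{equation}\label{per}
\hat S_k(\omega)=\frac1{|m(z-1)|^2}\left\{\frac{\big|\sum_vf_z(d_v)-mD^k\big|^2-\sum_v|f_z(d_v)|^2}{n\log n}+\frac{(1-c)D^k}{cn}\right\}.
\end{equation}
This is a periodogram in the logarithm of the degree. Let $\Phi(s)=(s-1)^4(4-s)^4$ and
\[
I_{k,i}=\int_1^4s^i\,\Phi''(s)\,\hat S_k(\sqrt s)\,ds,\qquad i=0,1 .
\]
Choose the group $k$ with the larger $I_{k,0}$, and put
\[
\hat\delta=\Big(-\frac{I_{k,1}}{I_{k,0}}\Big)^{1/2},\qquad \hat A=I_{k,0}\Big/\int_1^4\frac{2\Phi(s)}{(\hat\delta^2+s)^3}\,ds .
\]
Obtain $\hat\sigma^2$ and $\hat\rho_k$ by three substitutions. Replace $p_k$ by $P^k_T$, and $\gamma$ by the fraction of edges between the groups. Replace $\alpha_{k\bar k}/a_k$ by the fraction of leaves of group $k$ whose neighbor is in the other group. Let $\hat B$ be the positive root of $\hat\sigma^2B^2/4+\hat\delta\hat\rho_kB=\hat A$, and set
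\[
\hat r=(1-\tilde c^k_1)(1-2\hat\delta-\hat B)/\hat q .
\]

\section{Testing for influence}

Theorem \ref{th:main} immediately gives a test whose null hypothesis leaves the selection rule unspecified.

\begin{corollary}
Consider a mechanism satisfying Assumptions \ref{a1}--\ref{a4} with $\kappa\ne1/2$. The probability that $|\hat r|>(\log n)^{-1/4}$ tends to $0$ if $r=0$, and to $1$ if $r\neq0$.
\end{corollary}

In particular, one snapshot distinguishes the two locally equivalent models of Example \ref{ex2} when $\det K\ne0$ and neither has $\kappa=1/2$. Under the same restriction on $\kappa$, it determines how much of the similarity $1-\theta$ between a newcomer and her partner in Example \ref{ex1} is due to copying.

These results have limits. The bound in Theorem \ref{th:main} holds for each fixed mechanism, and we claim no uniformity over mechanisms. Groups are observed and do not change after arrival, and the mechanism is constant in time, so there is no conflict with \cite{ST}. Finally, $r$ measures the total response of newcomers to the degree shares, whether it comes from copying a partner or from another channel.

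\section{Proofs}

Let $E_t$ denote conditional expectation given $G_0,\dots,G_t$, and write $\Delta Z_t=Z_{t+1}-Z_t$ and $\nabla f(d)=f(d+1)-f(d)$. The constant $C$ may change from line to line.

We use two classical facts. A square-integrable martingale with predictable variation $V_t$ is almost surely $O(1+V_t^{1/2+\eta})$ for every $\eta>0$, and it converges on $\{V_\infty<\infty\}$ \cite[Chapter 2]{HH}. The Robbins--Siegmund theorem \cite{RS} concerns nonnegative adapted sequences with $E_tQ_{t+1}\le(1+u_t)Q_t+v_t-w_t$. If $\sum(u_t+v_t)<\infty$ almost surely, then almost surely $Q_t$ converges and $\sum w_t<\infty$.

A node $v$ of group $k$ receives on average $c_k(P_t)d_v/n_t$ ends in the next step. It receives both ends with probability $\beta_{kk}(P_t)(d_v/D^k_t)^2$. Hence, with sums over group $k$,
\begin{equation}\label{drift}
E_t\Delta\sum_vf(d_v)=a_k(P_t)f(1)+\frac{c_k(P_t)}{n_t}\sum_vd_v\nabla f(d_v)+\beta_{kk}(P_t)\sum_v\Big(\frac{d_v}{D^k_t}\Big)^2\nabla^2f(d_v).
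\end{equation}
The definition of $f_z$ gives
\begin{equation}\label{fz}
d\,\nabla f_z(d)=zf_z(d),\qquad \nabla^2f_z(d)=\frac{z(z-1)f_z(d)}{d(d+1)},\qquad d\,f_z(d+1)=(1+z)f_{z+1}(d).
\end{equation}

Write $Z_t=O_*(u_t)$ if there are events $\Omega$, of probability arbitrarily close to one, with $\sup_{t\ge1}E[|Z_t|^2\mathbf 1_\Omega]/u_t^2<\infty$. An almost sure bound $O(u_t)$ implies $O_*(u_t)$, and $O_*(u_t)$ implies $O_P(u_t)$.

\begin{lemma}\label{le:rec}
Suppose that real adapted sequences satisfy
\[
Z_{t+1}=(1+\lambda_t/n_t)Z_t+\zeta_{t+1}+e_t,
\]
where the $\zeta_t$ are bounded martingale differences. Suppose that $e_t=O_*(t^{-1/2})$, and that $\lambda_t=\lambda+O(t^{-\eta})$ almost surely for constants $\lambda<1/2$ and $\eta>0$. Then $Z_t=O_*(t^{1/2})$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:rec}]
At the finitely many times when $|\lambda_t|>n_t/2$, replace $\lambda_t$ by zero and put the difference into $e_t$. Let $\Pi_t=\prod_{i<t}(1+\lambda_i/n_i)$. This sequence is predictable, $\Pi_t/n_t^\lambda$ has a finite positive limit, and
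\begin{equation}\label{var}
Z_t/\Pi_t=Z_0+\sum_{i<t}(\zeta_{i+1}+e_i)/\Pi_{i+1}.
\end{equation}
Stop the sum before $\Pi_{i+1}/n_{i+1}^\lambda$ first leaves $[1/C_0,C_0]$. For large $C_0$, stopping has small probability. The stopped martingale has $L^2$ norm at most $C(\sum_{i\le t}n_i^{-2\lambda})^{1/2}$. On an event $\Omega$ for $e_t$, the other stopped sum has norm at most $C\sum_{i\le t}n_i^{-\lambda-1/2}$. Both are $O(t^{1/2-\lambda})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:ex}]
If $q=1$, then $\alpha_{k\bar k}=a_k-\alpha_{kk}$ and $\gamma=a_k+b_k-2\alpha_{kk}$. So $\rho_k=\alpha_{kk}(1-b_k/a_k)$. Since $a_1+a_2=b_1+b_2=1$, some $\rho_k$ is nonnegative. This proves the second claim.

In Example \ref{ex1}, with $x=P-p$, we have $a_1(P)=q(p+rx)$ and $b_1(P)=(2-q)P-qsx$. Thus $F(P)=-q(\theta+2s)x/2$, $B_k=(2-q)\theta+2(1-q)s>0$ and $\rho_k=0$.

In the selection mechanism of Example \ref{ex2}, $F(0)>0>F(1)$, and $F(P)/(P^1P^2)$ is the derivative of
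\[
\sum_j\varpi_j\Big(\log P^j+\log\sum_lK_{jl}P^l\Big).
\]
This function has negative second derivative, which gives Assumption \ref{a2}. Also $a_k(P)$ is constant and $b_1'>0$, which gives Assumption \ref{a3}.

In the companion, $F$ is a polynomial of degree at most two divided by a positive affine function, and $F(0)>0>F(1)$. So it has one zero in $[0,1]$, and this zero is simple. Moreover $a_k(P)/b_k(P)$ is an affine function of $P^{\bar k}/P^k$ with positive slope. This gives Assumption \ref{a3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:share}]
We have $E_t\Delta x_t=F(P_t)/n_{t+1}$ and $|\Delta x_t|\le1/n_{t+1}$. Also $xF(p+x)<0$ for $x\ne0$. The Robbins--Siegmund theorem applied to $x_t^2$ shows that $x_t^2$ converges and $\sum|x_tF(P_t)|/n_t<\infty$. Hence $x_t\to0$.

Put $Y_t=D^1_t-2pn_t=2n_tx_t$. Then
\[
Y_{t+1}=(1+\lambda_t/n_t)Y_t+\zeta_{t+1},\qquad \lambda_t=1+F(P_t)/x_t=1-\kappa+O(|x_t|),
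\]
with bounded martingale differences $\zeta_t$. The quotient is extended continuously at $x_t=0$. In (\ref{var}) we have $\Pi_t=t^{1-\kappa+o(1)}$, and the martingale has variation at most $t^{\max(0,2\kappa-1)+o(1)}$. This proves the almost sure bound. It follows that $\lambda_t$ converges at a polynomial rate.

If $\kappa>1/2$, Lemma \ref{le:rec} gives
\begin{equation}\label{xstar}
x_t=O_*(t^{-1/2}),
\end{equation}
which implies both claims for this case.

If $\kappa<1/2$, the martingale converges, so $t^\kappa x_t$ has a finite limit $W$. Choose $\eta>0$ and $\lambda_0>1/2$ such that, when $|x_t|\le\eta$, we have $\lambda_0\le\lambda_t\le1$ and $E_t\zeta_{t+1}^2\ge1/C$. This is possible because $\sigma^2>0$. Take a large $l$ and suppose $|x_l|\le\eta/2$. Let $\tau$ be the first $t\ge l$ with $|x_t|>\eta$, and let $L_t=Y_{t\wedge\tau}\Pi_l/\Pi_{t\wedge\tau}$.

The martingale $L_t$ has increments at most $C(l/t)^{\lambda_0}$. Also $\tau-l\ge\eta n_l/2$, and $\Pi_l/\Pi_t\ge n_l/n_t$ up to time $\tau$. Therefore
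\[
E_l(L_\infty-L_l)^2\ge l/C,\qquad E_l(L_\infty-L_l)^4\le Cl^2,
\]
where the second bound is Burkholder's inequality. It follows that $E_lL_\infty^4\le C(E_lL_\infty^2)^2$. By Cauchy--Schwarz, $E_l\mathbf 1_{\{L_\infty\ne0\}}\ge1/C$.

On $\{\tau=\infty\}$, $L_\infty\neq0$ is equivalent to $W\ne0$. Since $x_t\to0$, the conditional probability of $\tau<\infty$ tends to zero in probability as $l\to\infty$. L\'evy's zero--one law now gives $\mathbf 1_{\{W\ne0\}}\ge1/C$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:local}]
Number the half-edges in order of creation. The type of each step and the groups of its two ends form an autonomous process. Couple these processes step by step, maximally. Their conditional laws have the same limit. So the number $Q_t$ of disagreeing steps up to time $t$ has expectation $o(t)$.

Given these processes, each old end points to a uniformly chosen half-edge of its group in the previous graph, and it joins the node of that half-edge. The pointers are independent. Couple each pair of corresponding pointers maximally. If an end at step $t+1$ is old and of group $k$ in both networks, its pointers disagree with conditional probability at most $\min(1,2Q_t/D^k_t)$. This tends to zero in probability.

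Call a half-edge bad if its group or its pointer differs between the networks, including when only one pointer exists. Mark all bad half-edges and their targets in either network. The expected number of marks is $o(T)$.

A node with no marked half-edge has the same group and the same half-edges in both networks. Half-edges are also paired into edges in the same way. So a neighborhood without marks is identical in the two networks. A given half-edge lies in a bounded number of neighborhoods of type $\mathcal B$, since the root is joined to it by a path of bounded length through nodes of bounded degree. The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Choose a smooth $\varphi$ with $\varphi'(p)=1$ and $|\varphi(P)|\le|P-p|$, supported where $\alpha_{11}$ and $\alpha_{21}$ are bounded away from zero. Obtain $\pi^h$ by adding $hq\varphi$ to $\alpha_{11}$ and subtracting it from $\alpha_{21}$. Since $|F(P)|\ge|P-p|/C$, the point $p$ remains the only zero for small $h$. The other conditions are strict inequalities and persist. The influence coefficient is $r+h$.

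The one-step Kullback--Leibler divergence is at most the chi-square divergence, which is at most $Ch^2x_t^2$. By Theorem \ref{th:share}, there is $C_0$ such that the event $\mathcal E=\{\sum_{t<T}x_t^2>C_0\varepsilon_T^{-2}\}$ has probability at most $1/4$ under $\pi$ for all large $T$.

Let $\mathbb Q$ be the law that uses $\pi^h$ at step $t+1$ as long as $\sum_{i\le t}x_i^2\le C_0\varepsilon_T^{-2}$, and uses $\pi$ afterwards. Take $h=u\varepsilon_T$. The chain rule and Pinsker's inequality give $d_{TV}(\Pr_\pi,\mathbb Q)\le Cu\sqrt{C_0}$, which is at most $1/8$ for small $u$. Also $d_{TV}(\mathbb Q,\Pr_{\pi^h})\le\mathbb Q(\mathcal E)\le3/8$. So the laws of the two histories are within $1/2$ in total variation. The events $\{|\check r_T-r|<h/2\}$ and $\{|\check r_T-r-h|<h/2\}$ are disjoint, and hence the two error probabilities sum to at least $1/2$.
\end{proof}

The next two lemmas treat Procedure 1. In both, $\kappa<1/2$ and $J$ is a fixed integer with $1/2\le J\kappa<1$.

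\begin{lemma}\label{le:exp}
There are random numbers $\xi_T=x_T+O(x_T^2)$ and deterministic vectors $\bar\vartheta_i$ such that, with $\vartheta^*_i=\xi_T^i\bar\vartheta_i$,
\[
X=\Psi(\kappa,\vartheta^*)+O_P(T^{-1/2}).
\]
Here $\bar\vartheta_0$ and $\bar\vartheta_1$ are the value and the derivative of $(\alpha_{11},\alpha_{12},b_1,b_2)$ at $p$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:exp}]
Choose a polynomial $\xi(x)=x+O(x^2)$ with
\[
F(p+x)\,\xi'(x)=-\kappa\xi(x)+O(|x|^{J+1}).
\]
Its coefficients can be found recursively, since the coefficient of order $i\ge2$ enters with the factor $(1-i)\kappa\neq0$. Put $\xi_t=\xi(x_t)$ and $\epsilon_t=|x_t|^{J+1}+1/n_t$. By Theorem \ref{th:share}, $\epsilon_t=O(t^{-1/2})$ almost surely. For any polynomial $\mu$, the sequence $n_t\mu(\xi_t)$ has bounded increments, and Taylor's formula gives
\begin{equation}\label{corr}
E_t\Delta\{n_t\mu(\xi_t)\}=\mu(\xi_t)-\kappa\xi_t\mu'(\xi_t)+O(\epsilon_t).
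\end{equation}

Near $p$, the variable $\xi$ is a smooth coordinate. Let $\bar\vartheta_i$ be the Taylor coefficients of $(\alpha_{11},\alpha_{12},b_1,b_2)$ in this coordinate. Modulo $\xi^{J+1}$ we have $-\kappa\xi\,dP/d\xi=F(P)$. So the Taylor series of $P^k$ and $c_k(P)$ solve the first line of (\ref{sys}) at $(\kappa,\bar\vartheta)$. Let $\mu^k_j$ and $\nu^k_j$ be the degree-$J$ solutions of the other lines.

Now compute $M^k_j$ and $H^k_j$ in $G_t$. They have bounded increments, and almost surely
\begin{align}
E_t\Delta M^k_j&=a_k(P_t)-\frac{jc_k(P_t)}{n_t}M^k_j+O(1/t),\label{dM}\\
E_t\Delta H^k_j&=-j\alpha_{1k}(P_t)\frac{M^k_j}{D^k_t}-\frac{c_1(P_t)+(j+1)c_k(P_t)}{n_t}H^k_j+O(1/t).\label{dH}
\end{align}
Equation (\ref{dM}) follows from (\ref{drift}) and (\ref{fz}). The first term of (\ref{dH}) comes from a new leaf, by the last identity in (\ref{fz}). An existing pair $(w,v)$ is removed when $w$ receives an end, which gives the term in $c_1$. Its weight changes when $v$ receives an end, which gives the term in $c_k$. Only the $O(t)$ pairs with $d_v\le j+1$ matter, and each receives both ends with probability $O(t^{-2})$. This accounts for the remainder.

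By (\ref{sys}), (\ref{corr}) and (\ref{dM}), the sequence $M^k_j-n_t\mu^k_j(\xi_t)$ satisfies Lemma \ref{le:rec} with $\lambda=-jc_k$ and $e_t=O(\epsilon_t)$. So it is $O_*(t^{1/2})$. Likewise $H^k_j-n_t\nu^k_j(\xi_t)$ satisfies the lemma with $\lambda=-c_1-(j+1)c_k$ and
\[
e_t=O\big(\epsilon_t+|M^k_j-n_t\mu^k_j(\xi_t)|/t\big)=O_*(t^{-1/2}).
\]
Finally, the system (\ref{sys}) is invariant under rescaling of $\xi$. Evaluating at $\xi_T$ with coefficients $\bar\vartheta$ is the same as evaluating at $1$ with coefficients $\vartheta^*$.
\end{proof}

Linearize (\ref{sys}) at $(\bar\vartheta_0,0,\dots,0)$. On a perturbation $u\xi^i$, the operator $\kappa^\circ\xi\,d/d\xi$ acts as multiplication by $e=i\kappa^\circ$. Hence $\partial\Psi/\partial\vartheta_i=\Lambda(i\kappa^\circ)$ at this point, for a single smooth matrix function $\Lambda(e)$ on $[0,1)$.

\begin{lemma}\label{le:inj}
If $u_0,\dots,u_J,u_*\in\mathbb R^4$ satisfy $\sum_{i=0}^J\Lambda(i\kappa)u_i+\Lambda'(\kappa)u_*=0$, then all these vectors are zero.
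\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:inj}]
We first compute $\Lambda(e)u$. A dot denotes a first-order change divided by the unperturbed value, which is nonzero in each case. The numbers $\dot\alpha_{1k},\dot a_k,\dot b_k$ and $\psi_k:=\dot a_k-\dot b_k$ depend on $u$ but not on $e$. The first line of (\ref{sys}) gives $(1-e)\dot P^k=(1-c_k)\dot a_k+c_k\dot b_k$. Therefore
\begin{equation}\label{lin1}
\dot a_k=(1-e)\dot P^k+c_k\psi_k,\qquad \dot c_k=-e\dot P^k-(1-c_k)\psi_k,\qquad p_1\dot P^1+p_2\dot P^2=0 .
\end{equation}
The second line gives $(1-e+jc_k)\dot\mu^k_j=(1+jc_k)\dot a_k-jc_k\dot c_k$, that is,
\begin{equation}\label{lin2}
\frac{\dot\mu^k_j-\dot P^k}{1+j}=\frac{c_k\psi_k}{1-e+jc_k}.
\end{equation}
If $\psi_1=\psi_2=0$, the third line gives
\begin{equation}\label{lin3}
\dot\nu^k_j=\frac{\ell\dot\alpha_{1k}+e\{c_1\dot P^1+(j+1)c_k\dot P^k\}}{\ell-e},\qquad \ell=1+c_1+(j+1)c_k .
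\end{equation}
Regard this as a rational function of $j$. At $\ell=e$ its numerator equals
\begin{equation}\label{res}
e\big\{\dot\alpha_{1k}+c_1\dot P^1-(1-e+c_1)\dot P^k\big\}.
\end{equation}

We claim that $u=0$ if $e>0$, $\psi_1=\psi_2=0$, and (\ref{res}) vanishes for both $k$. The case $k=1$ gives $\dot\alpha_{11}=(1-e)\dot P^1=\dot a_1$. Since $\dot a_1$ is a mean of $\dot\alpha_{11}$ and $\dot\alpha_{12}$ with positive weights, also $\dot\alpha_{12}=(1-e)\dot P^1$. The case $k=2$ then gives $\dot P^1=\dot P^2$. By (\ref{lin1}) both are zero, and so $u=0$.

Now take the relation in the lemma, and form the corresponding combination of the expressions (\ref{lin2}). It is a rational function of $j$, bounded at infinity, with a denominator of degree at most $J+2$. It vanishes at $j=1,\dots,J+3$, so it vanishes identically. The poles for different values of $e$ are distinct, and only $u_*$ contributes a double pole. Hence $\psi_1=\psi_2=0$, first for $u_*$ and then for each $u_i$.

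Formula (\ref{lin3}) now applies to all the vectors, and the same count shows that their combination vanishes identically. The double pole forces (\ref{res}) to vanish for $u_*$ at $e=\kappa$. So $u_*=0$ by the claim. The simple poles then give $u_i=0$ for $i\ge1$. What remains is $\Lambda(0)u_0=0$. Thus $\dot P^k=0$ and $\dot\alpha_{1k}=\dot\nu^k_j=0$. Together with $\psi_k=0$, this gives $u_0=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} when $\kappa<1/2$]
By Theorem \ref{th:share}, $T^\kappa\xi_T$ has a nonzero limit. For the perturbation $\vartheta^*_1$ we have $\psi_1=-\xi_TB_1/b_1$. Lemma \ref{le:exp} and (\ref{lin2}) therefore give
\[
\tilde c^1_j=c_1+\frac{c_1(1-c_1)B_1}{b_1}\Big(1+\frac\kappa{1-\kappa+jc_1}\Big)\xi_T+O_P(T^{-2\kappa}+T^{-1/2}).
\]
Since $B_1\ne0$, Procedure 1 is selected with probability tending to one. The ratio of differences in $\tilde\kappa$ converges to $(1-\kappa+3c_1)/(1-\kappa+c_1)$, and $\tilde\kappa-\kappa=O_P(T^{-\kappa}+T^{\kappa-1/2})$. The constant terms in (\ref{sys}) give $\tilde\vartheta_0-\bar\vartheta_0=O_P(T^{-\kappa})$.

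So, with probability tending to one, the chosen $J$ is one of the finitely many integers with $1/2\le J\kappa<1$, and $(\kappa,\vartheta^*)$ lies in the ball over which we minimize. Lemma \ref{le:exp} then gives
\[
\Psi(\hat\kappa,\hat\vartheta)-\Psi(\kappa,\vartheta^*)=O_P(T^{-1/2}).
\]
Change first $\hat\vartheta$ to $\vartheta^*$, and then $\hat\kappa$ to $\kappa$. The ball shrinks to a point, and $\partial_{\kappa^\circ}\Psi(\kappa^\circ,\vartheta^*)=\Lambda'(\kappa^\circ)\vartheta^*_1+O(\xi_T^2)$. So the left side equals
\[
\sum_{i=0}^J\Lambda(i\kappa)(\hat\vartheta_i-\vartheta^*_i)+\Lambda'(\kappa)(\hat\kappa-\kappa)\xi_T\bar\vartheta_1+o_P(1)\big(|\hat\vartheta-\vartheta^*|+|\hat\kappa-\kappa||\xi_T|\big).
\]
Here $\bar\vartheta_1\ne0$, because $a_1'+b_1'=2(1-\kappa)$. Lemma \ref{le:inj} yields
\[
|\hat\vartheta-\vartheta^*|+|\hat\kappa-\kappa||\xi_T|=O_P(T^{-1/2}).
\]
Thus $\hat\kappa$, $\hat a/\xi_T$ and $\hat b/\xi_T$ are within $O_P(T^{\kappa-1/2})$ of $\kappa$, $a_1'$ and $b_1'$. Also $\hat q-q=O_P(T^{-1/2})$. Substitution in $\hat r$ proves the result.
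\end{proof}

For the rest of the paper, $\kappa>1/2$. Apply Lemma \ref{le:rec} to $M^k_j-n_ta_k/(1+jc_k)$, using (\ref{dM}) and (\ref{xstar}). The same argument applies to the number of edges between the groups, and to the number of leaves of group $k$ with a neighbor in group $\bar k$. The latter obeys (\ref{dM}) with $j=1$ and with $\alpha_{k\bar k}$ in place of $a_k$. We obtain
\begin{equation}\label{plug}
|\tilde c^k_j-c_k|+|\hat\sigma^2-\sigma^2|+|\hat\rho_k-\rho_k|+|\hat q-q|=O_P(T^{-1/2}).
\end{equation}

\begin{lemma}\label{le:spec}
There is a constant $S^0_k$ such that, for every $w\in C^1[1,2]$ with $w(1)=w(2)=0$,
\[
\int_1^2w(\omega)\hat S_k(\omega)\,d\omega=\int_1^2w(\omega)\Big(S^0_k+\frac{A_k}{\delta^2+\omega^2}\Big)d\omega+O_P\big((\log T)^{-1/2}\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:spec}]
By symmetry take $k=1$, and drop this index. Sums over $v$ run over group 1. Until Step 5, use the true $c$ in (\ref{zm}). Uniformly in $\omega$, we have $|f_z(d)|\le Cd^{1/(2c)}$, and differentiation in $z$ costs a factor of at most $C\log(2d)$.

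\smallskip\noindent\emph{Step 1: a bound on the degrees.}
Fix $0<\eta<\min(1/4,\,1/c-1)$, and put $y=1/c-\eta$. Then $y>\max(1,\,1/(2c),\,1/c-1)$. Let $L_t=\sum_vf_y(d_v)/n_t$, and note that $f_y(d)\asymp d^y$. By (\ref{drift}), (\ref{fz}) and Theorem \ref{th:share}, almost surely
\[
n_{t+1}E_t\Delta L_t=a-(1-cy)L_t+O(t^{-1/3})(1+L_t).
\]
The largest degree is at most $C(n_tL_t)^{1/y}$. Hence
\[
E_t(\Delta L_t)^2=O(t^{-2})\Big(1+L_t^2+t^{-1}\sum_vd_v^{2y-1}\Big)=O(t^{-1-1/y})(1+L_t^2).
\]
So $Q_t=1+(L_t-a/(1-cy))^2$ satisfies $E_tQ_{t+1}\le(1+u_t)Q_t$ with $\sum u_t<\infty$ almost surely. By the Robbins--Siegmund theorem, $L_t$ is almost surely bounded.

Let $\tau$ be the first time at which one of
\begin{equation}\label{stop}
|x_t|\le C_0n_t^{-1/2+\eta},\qquad D_t\ge n_t/C_0,\qquad \sum_vd_v^y\le C_0n_t
\end{equation}
fails. Then $\Pr(\tau=\infty)\to1$ as $C_0\to\infty$, so it suffices to work on $\{\tau=\infty\}$. Below, every martingale difference and remainder for the step from $t$ to $t+1$ is multiplied by $\mathbf 1_{\{t<\tau\}}$. All constants are then deterministic and uniform in $\omega$.

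\smallskip\noindent\emph{Step 2: a martingale representation.}
Put
\[
h(d)=\frac{f_z(d)-md}{m(z-1)},\qquad R_t=\sum_vh(d_v),\qquad \chi=\frac B{2(\delta+\mathrm i\omega)},\qquad U_t=R_t+\chi Y_t,
\]
where $Y_t=2n_tx_t$. Direct calculation gives $h(1)=-b/a$ and $d\,\nabla h(d)=zh(d)+d$. By (\ref{drift}),
\[
E_t\Delta R_t=\frac{z\,c(P_t)}{n_t}R_t+b(P_t)-\frac ba\,a(P_t)+O(1/n_t).
\]
Here $b(P_t)-(b/a)a(P_t)=Bx_t+O(x_t^2)$. Also $E_t\Delta Y_t=2(1-\kappa)x_t+O(x_t^2)$. Since $B+2\chi(1-\kappa)=2cz\chi$, we get
\[
U_{t+1}=\Big(1+\frac{cz}{n_t}\Big)U_t+\zeta_{t+1}+e_t,\qquad |e_t|\le C\Big(\frac{|x_tR_t|}{n_t}+x_t^2+\frac1{n_t}\Big),
\]
where $\zeta_{t+1}=\Delta U_t-E_t\Delta U_t$. Let $\|\zeta\|=\sup_\omega(|\zeta|+|\partial_\omega\zeta|)$. Old ends are drawn by degree, so (\ref{stop}) gives
\begin{equation}\label{zeta}
E_t\|\zeta_{t+1}\|^2\le C+\frac C{D_t}\sum_vd_v^{\max(1,\,1/c-1)}\log^2(2d_v)\le C .
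\end{equation}
We have $n_{t+1}^{-cz}(1+cz/n_t)=n_t^{-cz}(1+O(n_t^{-2}))$, and $|R_t|+|U_t|\le Cn_t$ before $\tau$. Summing gives, for $T\le\tau$,
\begin{equation}\label{rep}
n_T^{-cz}U_T=Z_T+O\Big(1+\sum_{t<T}n_t^{-1/2}|e_t|\Big),\qquad Z_T(\omega)=\sum_{t=1}^Tn_t^{-1/2-\mathrm i\omega}\zeta_t(\omega).
\end{equation}
By (\ref{zeta}), $E|Z_T|^2\le C\log n_T$. The crude bound $|e_t|\le Cn_t^{-1/2+\eta}$ in (\ref{rep}) gives
\begin{equation}\label{Rb}
E\big[|R_t|^2\mathbf 1_{\{t<\tau\}}\big]\le Cn_t^{1+2\eta}.
\end{equation}
This improves the bound on $e_t$ to $(E|e_t|^2)^{1/2}\le Cn_t^{-1+2\eta}$. So the remainder in (\ref{rep}) is bounded in $L^2$. Since $Y_T=O_P(\sqrt T)$, Cauchy--Schwarz yields
\begin{equation}\label{RZ}
\frac1{n_T}\int w|R_T|^2d\omega=\int w|Z_T|^2d\omega+O_P(\sqrt{\log T}).
\end{equation}

\smallskip\noindent\emph{Step 3: the off-diagonal terms.}
Expand
\[
|Z_T|^2=\sum_{t\le T}\frac{|\zeta_t|^2}{n_t}+2\,\mathrm{Re}\sum_{t\le T}n_t^{-1/2}\zeta_t\,\overline{\Gamma_t'},\qquad
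\Gamma_t(\omega)=\sum_{l<t}n_l^{-1/2}\int_1^\omega\Big(\frac{n_t}{n_l}\Big)^{\mathrm is}\zeta_l(s)\,ds .
\]
For fixed $t$, the integrals in $\Gamma_t$ are martingale differences in $l$. Integration by parts and the trivial bound show that each is at most $C\|\zeta_l\|/(1+\log(n_t/n_l))$. Hence
\[
E|\Gamma_t(\omega)|^2\le C\sum_{l<t}\frac1{n_l(1+\log(n_t/n_l))^2}\le C .
\]
Since $w$ vanishes at the endpoints,
\[
\int w\zeta_t\overline{\Gamma_t'}\,d\omega=-\int(w\zeta_t)'\,\overline{\Gamma_t}\,d\omega .
\]
The function $\Gamma_t$ is known at time $t-1$. So these integrals are martingale differences in $t$, and by (\ref{zeta}) they have bounded second moments. Therefore
\begin{equation}\label{off}
\int w|Z_T|^2d\omega=\int w\sum_{t\le T}\frac{|\zeta_t|^2}{n_t}\,d\omega+O_P(\sqrt{\log T}).
\end{equation}

\smallskip\noindent\emph{Step 4: the diagonal terms.}
By (\ref{stop}), the largest degree is at most $Cn_t^{1/y}$. Thus $|\zeta_t|^2\le Cn_t^{1-\eta'}$ for some $\eta'>0$, and (\ref{zeta}) gives $E|\zeta_t|^4\le Cn_t^{1-\eta'}$. Replacing $|\zeta_t|^2$ by $E_{t-1}|\zeta_t|^2$ in (\ref{off}) therefore costs a term bounded in $L^2$.

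Let $I^{\rm new}$ and $I^{\rm old}$ be the numbers of new and old ends that a step places in group 1. Put
\[
V=I^{\rm old}-\frac baI^{\rm new},\qquad I=I^{\rm old}+I^{\rm new}-2p,\qquad \tilde h=\nabla h-1=\frac{\nabla f_z-zm}{m(z-1)} .
\]
Unless the new edge is a loop, $\Delta U_t$ equals $V+\chi I$ plus the sum of $\tilde h(d_v)$ over the old ends in group 1. By (\ref{fz}) and (\ref{stop}), the correction for loops changes the conditional second moment by $O(1/n_t)$.

Let $\langle\cdot\rangle_t$ be the average over group 1 weighted by degree. Then $\langle\tilde h\rangle_t=zR_t/D_t$. Given the type of the step and the groups, old ends are independent. Also $|E_t\Delta U_t|\le C(|R_t|/n_t+|x_t|+1/n_t)$. It follows that
\begin{equation}\label{cv}
E_t|\zeta_{t+1}|^2=S(\omega)+\frac{b(P_t)\langle|\nabla f_z|^2\rangle_t-b|zm|^2}{|m(z-1)|^2}+O\Big(\frac{|R_t|+1}{n_t}+|x_t|\Big),
\end{equation}
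where $S(\omega)=E|V+\chi I|^2$ for one step at $P=p$. At $P=p$ we have $EV=EI=0$, $EI^2=\sigma^2$ and $EVI=\rho_1$. Hence
\[
S(\omega)=EV^2+\frac{A_1}{\delta^2+\omega^2}.
\]
By (\ref{stop}) and (\ref{Rb}), the remainders in (\ref{cv}), divided by $n_{t+1}$, are summable in $L^1$.

The middle term of (\ref{cv}) can be read from the snapshot. Put $\Xi_t=\sum_v|f_z(d_v)|^2$, so that $\Xi_t\le Cn_t^{1+\eta}$. Since $2\,\mathrm{Re}\,z=1/c$, we have $d\,\nabla|f_z|^2=|f_z|^2/c+d|\nabla f_z|^2$. Equation (\ref{drift}) gives
\[
n_{t+1}E_t\Delta(\Xi_t/n_t)=a+b(P_t)\langle|\nabla f_z|^2\rangle_t+O(n_t^{-1/2+2\eta}).
\]
Moreover,
\[
E_t(\Delta\Xi_t)^2\le C+C\sum_vd_v^{2/c-1}/D_t\le Cn_t^{(1/c-1+\eta)/y},
\]
and this exponent is less than one. So the martingale part of $\Xi_t/n_t$ is bounded in $L^2$. Finally $|zm|=(1-c)/c$, which gives $a+b|zm|^2=a/c$. Combining these facts,
\begin{equation}\label{diag}
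\sum_{t\le T}\frac{|\zeta_t|^2}{n_t}=S(\omega)\log n_T+\frac{\Xi_T/n_T-(a/c)\log n_T}{|m(z-1)|^2}
\end{equation}
on $\{\tau=\infty\}$, up to a remainder bounded in $L^1$ uniformly in $\omega$.

\smallskip\noindent\emph{Step 5: estimating $c$.}
We have $(1-c)D_T/n_T=a+O_P(T^{-1/2})$. So (\ref{RZ}), (\ref{off}) and (\ref{diag}) prove the lemma, with $S^0_1=EV^2$, when (\ref{per}) is computed with the true $c$.

Near the true value, the derivatives of $h(d)$ and $|f_z(d)|^2$ with respect to $c$ are at most $Cd^y$ and $Cd^{y+2\eta}$. By (\ref{plug}) and (\ref{stop}), using $\tilde c^1_1$ changes $R_T$ by $O_P(T^{1/2})$ and $\Xi_T$ by $O_P(T^{1/2+2\eta})$, uniformly in $\omega$. The remaining coefficients change by $O_P(T^{-1/2})$. Since $\int|R_T|^2d\omega=O_P(T\log T)$, the total change in $\int w\hat S_1$ is $O_P((\log T)^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} when $\kappa>1/2$]
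By (\ref{plug}), Procedure 2 is selected with probability tending to one. Apply Lemma \ref{le:spec} with $w(\omega)=2\omega^{2i+1}\Phi''(\omega^2)$ for $i=0,1$. Integration by parts gives $\int_1^4\Phi''\,ds=\int_1^4s\Phi''\,ds=0$ and
\[
\int_1^4\frac{\Phi''(s)}{\delta^2+s}\,ds=\int_1^4\frac{2\Phi(s)}{(\delta^2+s)^3}\,ds=:\Theta>0,\qquad \int_1^4\frac{s\Phi''(s)}{\delta^2+s}\,ds=-\delta^2\Theta .
\]
Hence $I_{k,0}=A_k\Theta+O_P(\varepsilon_T)$ and $I_{k,1}=-\delta^2A_k\Theta+O_P(\varepsilon_T)$. By Assumption \ref{a4}, the chosen group has $A_k>0$ with probability tending to one. Since $\delta>0$, both $\hat\delta-\delta$ and $\hat A-A_k$ are $O_P(\varepsilon_T)$.

When $A_k>0$, the equation $\sigma^2B^2/4+\delta\rho_kB=A_k$ has exactly one positive root, and this root is simple. By Assumption \ref{a3} it is $B_k$. So $\hat B-B_k=O_P(\varepsilon_T)$.

With derivatives taken in $P^k$, we have $a_k'=qr$, $a_k'+b_k'=1-2\delta$ and $b_k'=B_k+(b_k/a_k)a_k'$. Since $1+b_k/a_k=1/(1-c_k)$, these give
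\[
qr=(1-c_k)(1-2\delta-B_k).
\]
Comparing this with the definition of $\hat r$, and using (\ref{plug}), completes the proof.
\end{proof}

\end{document}
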